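# Actuator scheduling using MPC with quadratic terminal costs: when one cost suffices, and how many are needed otherwise

Claude

*Autonomous unpublished manuscript*

**Abstract.** If only one of $M$ actuators can be addressed per time step, convergence of model predictive control (MPC) can be ensured by cycling through quadratic terminal costs. Wildhagen and Allgöwer derive these costs from a fixed base schedule. We ask how long the cycle must be when the terminal controller may choose the actuator according to the state. We consider unconstrained stabilizable linear plants with at most $n$ states, for which the product of the moduli of the unstable eigenvalues is at most $\bar\mu$. If $\bar\mu<(M/(M-1))^{M/2}$, and in particular if $\bar\mu\le\sqrt e$, a single time-invariant quadratic terminal cost always exists. At and above this threshold, for fixed $M$ and $\bar\mu$ and $n\to\infty$, the worst-case shortest cycle has length of order $\bar\mu^2\log\bar\mu\,\log n$. Our asymptotic upper and lower bounds differ by a factor of eight. The upper bound is achieved by linear matrix inequalities, and the lower bound holds for arbitrary terminal controllers.

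## 1 Introduction

When several actuators share a communication medium, the controller must decide both which actuator to address and what to send. Rollout approaches optimize the two decisions jointly over a receding horizon [2]. As in other MPC schemes, convergence can be enforced by a terminal cost that decreases under a terminal controller.

Wildhagen and Allgöwer [1] proposed periodically time-varying terminal costs for this purpose, which permit any prediction horizon. For $M$ actuators, they fix a base schedule of length $M$ and compute $M$ quadratic costs from linear matrix inequalities (LMIs), whose feasibility is assumed. Their general convergence theorem, however, does not need a base schedule: the terminal controller may select the actuator as a function of the state. This raises the question of when the terminal cost has to vary at all, and how long its period must then be.

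Several lines of work are related. Periodic schedules that preserve reachability were constructed in [3], and serving each actuator once per period suffices if the period is not pathological [4]. These schedules do not depend on the state. For state-dependent switching, exponential stabilizability implies that some finite minimum of quadratic forms is a control Lyapunov function [5], and convex combinations of Lyapunov inequalities give sufficient conditions [6]. Lower bounds on the number of quadratic pieces are known for the different problem of stability under arbitrary switching [7]. Finally, the Mahler measure $\mu(A)=\prod_i\max\{1,|\lambda_i(A)|\}$ determines mean-square stabilizability of single-input plants over memoryless erasure channels [8], and of multi-input plants when capacity can be allocated among the channels [9]. To our knowledge, the necessary period of quadratic terminal costs has not been determined.

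Let $p^*(n,M,\bar\mu)$ be the worst-case shortest period over stabilizable plants with at most $n$ states, $M\ge2$ actuators and $\mu(A)\le\bar\mu$. Put
$$\mu_M:=\Big(\frac{M}{M-1}\Big)^{M/2},$$
which decreases from $\mu_2=2$ to $\sqrt e$. We show that $p^*=1$ for all $n$ if $\bar\mu<\mu_M$, whereas for $\bar\mu\ge\mu_M$,
$$\tfrac14\,\bar\mu^2\log\bar\mu\;\le\;\liminf_{n\to\infty}\frac{p^*}{\log n}\;\le\;\limsup_{n\to\infty}\frac{p^*}{\log n}\;\le\;2\,\bar\mu^2\log\bar\mu. \tag{1}$$
The statement below the threshold follows by combining ideas from [6, 8, 9]. Our main contribution is (1). It shows that no fixed period raises the threshold, but that a logarithmic period overcomes it. In contrast, fixed base schedules may need a period of order $\sqrt n$ even when $\mu(A)=1$.

Section 2 introduces the setup. Terminal costs are constructed in Section 3, and the lower bound is proved in Section 4. Section 5 contains two examples, and Section 6 concludes.

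We write $\mathbb I_{[a,b]}$ for the integers in $[a,b]$, and $\|x\|_P^2:=x^\top Px$. Matrix inequalities refer to definiteness, and logarithms are natural. For a period $p$, the *slot* index $t\in\mathbb I_{[0,p-1]}$ is read modulo $p$. We set $h(A):=2\log\mu(A)$ and $\bar h:=2\log\bar\mu$, so that the bounds in (1) are $\bar he^{\bar h}/8$ and $\bar he^{\bar h}$.

## 2 MPC with periodic quadratic terminal costs

### 2.1 Setup

As in [1], we consider an unconstrained plant whose unscheduled actuators apply zero:
$$x(k+1)=Ax(k)+B_{\sigma(k)}v(k),\qquad \sigma(k)\in\mathbb I_{[0,M-1]}.$$
Each $B_\sigma$ may have any number of columns. Throughout, $M\ge2$ and $(A,B)$ is stabilizable, where $B=[B_0\ \cdots\ B_{M-1}]$. The stage cost is $\ell(x,\sigma,v)=\|x\|_Q^2+\|v\|_{R_\sigma}^2$ with $Q,R_\sigma>0$.

**Definition 1.** A period $p$ is *admissible* if there are $P_0,\dots,P_{p-1}>0$ such that, for all $t$ and $x$,
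$$\min_{\sigma,v}\big\{\|Ax+B_\sigma v\|^2_{P_{t+1}}+\ell(x,\sigma,v)\big\}\le\|x\|_{P_t}^2. \tag{2}$$
We denote by $p^*(n,M,\bar\mu)$ the supremum of the least admissible period over all plants and stage costs as above with at most $n$ states and $\mu(A)\le\bar\mu$.

Condition (2) is the decrease condition [1, Assumption 3] for quadratic costs, with no restriction on the terminal controllers.

At time $k$, the MPC minimizes the sum of $N\ge1$ stage costs and the terminal cost $\|\cdot\|^2_{P_{k\bmod p}}$, and applies the first decision. Under (2), the usual shifted candidate shows that the optimal value drops by at least $\|x(k)\|_Q^2$ per step. Hence $x(k)\to0$, cf. [1, Theorem 1].

### 2.2 Reduction to single-input blocks

We use Wonham's decomposition [10], as is done for fading channels in [9]. Let $b_1,\dots,b_m$ be the columns of $B$. Let $\mathcal V_0$ be the spectral subspace of $A$ for the eigenvalues with $|\lambda|<1$, and put
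$$\mathcal V_i:=\mathcal V_{i-1}+\operatorname{span}\{A^kb_i:k\ge0\}.$$
By stabilizability, $\mathcal V_m$ is the whole state space.

In an adapted basis, $A$ is block upper triangular with diagonal blocks $A_0,\dots,A_m$, and $b_i$ vanishes below block $i$. Empty blocks are ignored. The block $A_0$ is Schur stable. For $i\ge1$, let $g_i$ be the $i$-th block of $b_i$. Then $(A_i,g_i)$ is controllable, and all eigenvalues of $A_i$ have modulus at least one.

Block $i$ *belongs* to the actuator containing column $i$. Let $h_\sigma$ be the sum of $h(A_i)$ over the blocks of actuator $\sigma$, so that $\sum_\sigma h_\sigma=h(A)$.

**Definition 2.** A single-input pair $(F,g)$ is *served* by weights $\pi_0,\dots,\pi_{p-1}\in[0,1]$ if there are $W_t>0$ and row vectors $f_t$ such that, for all $t$,
$$(1-\pi_t)F^\top W_{t+1}F+\pi_t(F+gf_t)^\top W_{t+1}(F+gf_t)<W_t. \tag{3}$$

**Lemma 1.** Let $\pi_{t,\sigma}\ge0$ and $\sum_\sigma\pi_{t,\sigma}=1$ for all $t$. Suppose that every block of each actuator $\sigma$ is served by $(\pi_{t,\sigma})_t$. Then $p$ is admissible.

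*Proof.* Let $W_{i,t}$ and $f_{i,t}$ solve (3) for block $i$. Let $K_{t,\sigma}$ apply the input $f_{i,t}x_i$ through each column $i$ of actuator $\sigma$, where $x_i$ is the $i$-th block of $x$. Then $A_{t,\sigma}:=A+B_\sigma K_{t,\sigma}$ is block upper triangular. Its $i$-th diagonal block is $A_i+g_if_{i,t}$ if $i$ belongs to $\sigma$, and $A_i$ otherwise.

Let $W_{0,t}$ be a constant Lyapunov matrix for $A_0$, and let $P_t:=\operatorname{diag}(W_{0,t},\dots,W_{m,t})$. The inequalities $\sum_\sigma\pi_{t,\sigma}A_{t,\sigma}^\top P_{t+1}A_{t,\sigma}<P_t$ hold when the off-diagonal blocks are deleted. A block-diagonal scaling of the coordinates makes these blocks arbitrarily small, so the inequalities hold in suitable coordinates. After multiplying all $P_t$ by a large constant, we obtain
$$\sum_\sigma\pi_{t,\sigma}\big(A_{t,\sigma}^\top P_{t+1}A_{t,\sigma}+Q+K_{t,\sigma}^\top R_\sigma K_{t,\sigma}\big)\le P_t. \tag{4}$$
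Since a minimum is at most an average, (2) follows. ∎

**Remark 1.** For fixed weights, a Schur complement turns (4) into LMIs in $P_t^{-1}$ and $K_{t,\sigma}P_t^{-1}$. Those of [1, Theorem 3] correspond to $p=M$ and weights in $\{0,1\}$. The weights can be read as selection probabilities, as in [11], but neither the MPC nor the terminal controller is randomized.

## 3 Construction of terminal costs

### 3.1 A condition for a single input

In Lemmas 2–4, $(F,g)$ is a controllable single-input pair whose eigenvalues all have modulus at least one. For a set of slots $T$, define
$$\mathcal R(T):=\operatorname{span}\{F^{-k-1}g:\ k\ge0,\ k\bmod p\in T\}.$$
This subspace is invariant under $F^{-p}$, and hence under $F^p$. The quantity
$$E(T):=p\,h(F)-2\log\big|\det(F^p|_{\mathcal R(T)})\big|$$
measures the instability that cannot be reached from the slots in $T$. We have $E(T)\le E(\emptyset)=p\,h(F)$, and $E(T)=0$ if $T$ contains all slots.

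For $p=1$, the next lemma gives the known condition $(1-\pi)\mu(F)^2<1$ [8]. The fixed-point argument is modeled on power control [12].

**Lemma 2.** Let $\pi_t\in(0,1)$ and $c_t:=-\log(1-\pi_t)$. Suppose that
$$\sum_{t\notin T}c_t>E(T)\qquad\text{for every } T\subsetneq\mathbb I_{[0,p-1]}. \tag{5}$$
Then $(F,g)$ is served by $(\pi_t)_t$.

*Proof.* Replacing $F$ by $\alpha F$ does not change $\mathcal R(T)$, so (5) persists for $\alpha>1$ close to one. The non-strict version of (3) for $\alpha F$ implies the strict version for $F$. We may therefore assume that all eigenvalues satisfy $|\lambda|>1$, and prove the non-strict version.

For $s\in[0,1]^p$, extended periodically, define
$$X_t(s):=\sum_{k\ge0}s_{t+k}F^{-k-1}g\,(F^{-k-1}g)^\top,\qquad J_t(s):=\inf_{\xi^\top g=1}\xi^\top X_{t+1}(s)\xi .$$
Then
$$FX_tF^\top=X_{t+1}+s_tgg^\top. \tag{6}$$
As an infimum of linear functions, $J_t$ is upper semicontinuous. Where all entries of $s$ are positive, $X_{t+1}>0$ and $J_t=1/(g^\top X_{t+1}^{-1}g)$ is continuous.

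We first show that if $s$ has support $T$, then
$$\sum_{t\in T}\log\Big(1+\frac{s_t}{J_t(s)}\Big)=p\,h(F)-E(T). \tag{7}$$
This is trivial for $T=\emptyset$. Otherwise, let $\mathcal R_t$ be the range of $X_t$, so that $\mathcal R_0=\mathcal R(T)$. By (6), $F\mathcal R_t=\mathcal R_{t+1}+\operatorname{span}\{s_tg\}$. The dimensions of the $\mathcal R_t$ are thus non-increasing and periodic, hence constant. It follows that $F\mathcal R_t=\mathcal R_{t+1}$. For $t\in T$, it also follows that $g\in\mathcal R_{t+1}$, so $J_t=1/(g^\top X_{t+1}^{+}g)>0$, where $^+$ denotes the pseudoinverse.

Take determinants in (6) with respect to orthonormal bases of these subspaces. The rank-one term contributes the factor $1+s_t/J_t$ for $t\in T$. Multiplying over one period cancels the determinants of the $X_t$ and gives (7).

Now let $\theta_t:=e^{c_t}-1$. For $\eta\in(0,1)$, Brouwer's theorem provides $s^\eta\in[\eta,1]^p$ with
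$$s_t^\eta=\min\{1,\ \eta+\theta_tJ_t(s^\eta)\}\qquad\text{for all }t.$$
Along a sequence $\eta\to0$, let $s^\eta\to s^*$, and let $T$ be the support of $s^*$. For $t\notin T$, eventually $s_t^\eta<1$, and therefore $\log(1+s_t^\eta/J_t(s^\eta))\ge c_t$. For $t\in T$, we have $\limsup J_t(s^\eta)\le J_t(s^*)$. Applying (7) first to $s^\eta$ and then to $s^*$ yields
$$p\,h(F)\ \ge\ \sum_{t\notin T}c_t+p\,h(F)-E(T).$$
By (5), $T$ contains all slots. Continuity then gives $s_t^*\le\theta_tJ_t(s^*)$.

Put $W_t:=X_t(s^*)^{-1}$. By (6),
$$FW_t^{-1}F^\top\le W_{t+1}^{-1}+\theta_t\frac{gg^\top}{g^\top W_{t+1}g}.$$
Inverting, and using $\theta_t/(1+\theta_t)=\pi_t$, we find
$$W_t\ \ge\ F^\top\Big(W_{t+1}-\pi_t\frac{W_{t+1}gg^\top W_{t+1}}{g^\top W_{t+1}g}\Big)F. \tag{8}$$
The right-hand side equals the left-hand side of (3) for $f_t=-g^\top W_{t+1}F/(g^\top W_{t+1}g)$. ∎

### 3.2 A time-invariant cost below the threshold

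**Theorem 1.** If $\sum_\sigma(1-e^{-h_\sigma})<1$, then $p=1$ is admissible. In particular, $p^*(n,M,\bar\mu)=1$ for all $n$ whenever $1\le\bar\mu<\mu_M$.

*Proof.* Choose $\pi_\sigma>1-e^{-h_\sigma}$ with $\sum_\sigma\pi_\sigma=1$. For $p=1$, condition (5) for a block $i$ of actuator $\sigma$ reads $-\log(1-\pi_\sigma)>h(A_i)$. It holds because $h(A_i)\le h_\sigma$, so Lemmas 1 and 2 apply. By concavity,
$$\sum_\sigma(1-e^{-h_\sigma})\le M\big(1-\mu(A)^{-2/M}\big),$$
and the right-hand side is less than one exactly when $\mu(A)<\mu_M$. ∎

### 3.3 A logarithmic period above the threshold

Above the threshold, we give each actuator almost all of the weight in some of the slots. The obstacle is that large groups of eigenvalues with the same $p$-th power may require weight in the other slots as well. We show that for some small prime $p$, such groups carry little instability.

A *mode* of $F$ is a pair $(\lambda,d)$, where $\lambda$ is an eigenvalue and $d\ge0$ is an integer less than its algebraic multiplicity. Its *mass* is $2\log|\lambda|$, so the masses sum to $h(F)$. For a prime $p$, a *$p$-class* consists of all modes with given values of $\lambda^p$ and $d$. It has at most $p$ elements, all of equal mass. Let $r_p(F)$ be the total mass of the modes in $p$-classes with more than $p/\log p$ elements.

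**Lemma 3.** If $p$ is prime and $|T|\ge p/\log p$, then $E(T)\le(p-|T|)\,r_p(F)$.

*Proof.* Let $\mathcal N$ be the complex annihilator of $\mathcal R(T)$. Then $E(T)=2\log|\det((F^p)^\top|_{\mathcal N})|$. By controllability, the map $\xi\mapsto(\xi^\top F^{-k-1}g)_{k\ge0}$ is an isomorphism onto the space of sequences
$$y_k=\sum_{(\lambda,d)}a_{\lambda,d}\,k^d\lambda^{-k}.$$
Under this map, $\mathcal N$ corresponds to the sequences with $y_{t+pj}=0$ for all $t\in T$ and $j\ge0$. For fixed $t$, the functions $j\mapsto(t+pj)^dz^{-j}$ with distinct pairs $(z,d)$ are linearly independent. Hence $\mathcal N$ is described by a separate system for each $p$-class $C$:
$$\sum_{(\lambda,d)\in C}a_{\lambda,d}\lambda^{-t}=0,\qquad t\in T.$$

Up to row scaling, the matrix of this system is a submatrix of the $p\times p$ Fourier matrix. Chebotarev's theorem states that, for prime $p$, every square submatrix of the latter is nonsingular (see [13]). The solution space thus has dimension $\max\{|C|-|T|,0\}$. It lies in the generalized eigenspace of $(F^p)^\top$ for $\lambda^p$. Writing $w_C$ for the mass of one mode in $C$, we obtain
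$$E(T)=p\sum_Cw_C\max\{|C|-|T|,0\}.$$
Only classes with $|C|>p/\log p$ contribute. Finally, $p(|C|-|T|)\le|C|(p-|T|)$ because $|C|\le p$. ∎

**Lemma 4.** If $F$ has dimension at most $n$, then for every $q$,
$$\sum_{p\le q,\ p\text{ prime}}r_p(F)\log\frac{p}{\log p}\ \le\ h(F)\log n.$$

*Proof.* The groups of $p$-th roots of unity, for primes $p\le q$, generate a group $G$ that is their direct product. Partition the modes according to $d$ and the coset $\lambda G$. Each part $\Lambda$ is identified with a subset of this product, and its modes have equal mass. The $p$-class of a mode $\omega\in\Lambda$ consists of the elements of $\Lambda$ that agree with $\omega$ outside coordinate $p$. Let $\kappa_p(\omega)$ be its size.

We use the argument behind Han's inequality [14]. Let $Z=(Z_p)_p$ be uniformly distributed on $\Lambda$, and let $H$ denote Shannon entropy. By the chain rule, and since conditioning reduces entropy,
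$$\frac1{|\Lambda|}\sum_p\sum_{\omega\in\Lambda}\log\kappa_p(\omega)=\sum_pH\big(Z_p\mid (Z_{p'})_{p'\ne p}\big)\le H(Z)\le\log n.$$
Multiply by the total mass of $\Lambda$ and sum over the parts. Keeping only the terms with $\kappa_p(\omega)>p/\log p$ gives the claim. ∎

**Theorem 2.** For all $M\ge2$ and $\bar\mu\ge\mu_M$,
$$\limsup_{n\to\infty}\frac{p^*(n,M,\bar\mu)}{\log n}\le\bar he^{\bar h}.$$
The bound is achieved by solutions of (4).

*Proof.* Fix $\delta>0$ and $0<\varepsilon<e^{-\bar h}$, and put $c:=\log(1/\varepsilon)>\bar h$. Choose $p_0$ such that
$$M\Big(\frac p{\log p}+1\Big)+\frac{p\bar h}{c}\le p\qquad\text{for all }p\ge p_0. \tag{9}$$
Let $q:=(1+\delta)\bar h\varepsilon^{-1}\log n$. By the prime number theorem, the sum of $\log(p/\log p)$ over the primes in $[p_0,q]$ is $(1+o(1))q$. Sum Lemma 4 over the blocks $i\ge1$. For all $n$ beyond a bound that does not depend on the plant, this yields a prime $p\in[p_0,q]$ with $\sum_{i\ge1}r_p(A_i)<\varepsilon$.

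We can therefore choose numbers $\rho_\sigma$ with $\sum_\sigma\rho_\sigma=\varepsilon$, each strictly larger than the sum of $r_p(A_i)$ over the blocks of $\sigma$. By (9), the slots can be partitioned so that actuator $\sigma$ owns at least $p/\log p+ph_\sigma/c$ of them. Define
$$\pi_{t,\sigma}:=\begin{cases}1-\varepsilon+\rho_\sigma&\text{if }\sigma\text{ owns }t,\\ \rho_\sigma&\text{otherwise.}\end{cases}$$
These weights lie in $(0,1)$ and sum to one in every slot. The numbers $c_{t,\sigma}:=-\log(1-\pi_{t,\sigma})$ are always at least $\rho_\sigma$, and they exceed $c$ in the slots owned by $\sigma$.

It remains to check (5) for a block $i$ of actuator $\sigma$ and a proper subset $T$. If $|T|\ge p/\log p$, Lemma 3 gives
$$\sum_{t\notin T}c_{t,\sigma}\ge(p-|T|)\rho_\sigma>E(T).$$
If $|T|<p/\log p$, more than $ph_\sigma/c$ slots owned by $\sigma$ lie outside $T$, so
$$\sum_{t\notin T}c_{t,\sigma}>ph_\sigma\ge E(T).$$
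By Lemmas 1 and 2, $p$ is admissible. Now let $\delta\to0$ and $\varepsilon\to e^{-\bar h}$. ∎

**Remark 2.** The terminal controllers in Theorems 1 and 2 select among finitely many linear feedbacks. Suppose that there are state and input constraints with the origin in their interior. Then, for small $\alpha>0$, the sets $\{x:\|x\|^2_{P_t}\le\alpha\}$ are periodically invariant terminal regions in the sense of [1, Assumption 2].

## 4 Plants that require a long period

A *ring* of length $L$ and gain $a\ge1$ is the controllable single-input system
$$(z_1,\dots,z_L)\mapsto(z_2,\dots,z_L,\ az_1+v).$$
Its characteristic polynomial is $\lambda^L-a$, and its Mahler measure is $a$. We call $z_1$ its *head*. The head satisfies
$$z_1(k+L)=az_1(k)+v(k), \tag{10}$$
regardless of the inputs applied in between.

We also use Yuan's form of the S-lemma [15]: if two symmetric matrices satisfy $\max\{x^\top D_0x,\ x^\top D_1x\}\ge0$ for all $x$, then some convex combination of them is positive semidefinite.

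**Theorem 3.** For all $M\ge2$ and $\bar\mu\ge\mu_M$,
$$\liminf_{n\to\infty}\frac{p^*(n,M,\bar\mu)}{\log n}\ge\max\Big\{1,\ \frac{\bar he^{\bar h}}8\Big\}.$$
This holds already for controllable plants with one scalar input per actuator.

*Proof.* We treat the two bounds separately.

*First bound.* Fix $q$, and let $L:=\operatorname{lcm}(1,\dots,q)$ and $a^2:=M/(M-1)$. Let each actuator drive its own ring of length $L$ and gain $a$. Then $\mu(A)=a^M=\mu_M$. By the prime number theorem, the dimension is $ML=e^{(1+o(1))q}$. It thus suffices to show that no $p\le q$ is admissible.

Suppose that (2) holds with $p\le q$. For $y\in\mathbb R^M$, let $\|y\|_W^2$ be the minimum of $\|x\|^2_{P_0}$ over the states whose vector of heads is $y$. Then $W>0$. For $y\ne0$, start in the minimizing state in slot $0$, and apply minimizers of (2) for $L$ steps. The terminal cost decreases strictly. Since $p$ divides $L$, we are back in slot $0$, and (10) gives
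$$\min_{\sigma,v}\|ay+ve_\sigma\|_W^2<\|y\|_W^2\qquad\text{for all }y\neq0, \tag{11}$$
where $e_\sigma$ is the $\sigma$-th unit vector.

This property is preserved by diagonal changes of coordinates, so we may assume that $W$ has unit diagonal. As in Bang's solution of the plank problem [16], we consider sign vectors. For $\zeta\in\{-1,1\}^M$ and $y=W^{-1}\zeta$, the left-hand side of (11) equals $a^2(\|y\|_W^2-1)$. Hence
$$\zeta^\top W^{-1}\zeta<\frac{a^2}{a^2-1}=M\qquad\text{for every }\zeta.$$
However, the average over $\zeta$ is $\operatorname{tr}W^{-1}\ge M^2/\operatorname{tr}W=M$, a contradiction.

*Second bound.* We may assume that $\bar he^{\bar h}>8$, which implies $\bar h>1.6$. Put
$$K:=\lceil\bar he^{\bar h}/8\rceil,\qquad r:=\frac{\bar h}{2K},\qquad r':=2e^{-\bar h}.$$
Since $K<\bar he^{\bar h}/4$, we have $r>r'$.

For $i\in\mathbb I_{[1,K]}$, let $L_i$ be the least common multiple of the integers in $[2,q]$ whose largest prime factor lies in $((i-1)q/K,\ iq/K]$. Every $p\le q$ divides some $L_i$. For large $q$, each of these intervals contains a prime, so the $L_i$ have distinct largest prime factors.

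A prime above $\sqrt q$ can divide $L_i$ only if it lies in the $i$-th interval, and then only once. Every other prime contributes a factor of at most $q$. The prime number theorem therefore gives $\log L_i\le(1+o(1))q/K$.

Let $(F,g)$ consist of $K$ rings with lengths $L_i$ and gain $a=e^{r/2}$, driven by a common input. Their spectra lie on distinct circles, so $(F,g)$ is controllable. Moreover, $(\det F)^2=e^{\bar h/2}$. The plant consists of two copies of $(F,g)$. Copy $0$ is driven by actuator $0$, and copy $1$ by each of the other actuators, which are identical. Then $\mu(A)=\bar\mu$, and the dimension is at most $e^{(1+o(1))q/K}$. Excluding all $p\le q$ will thus give the lower bound $K$.

Suppose that (2) holds with $p\le q$. For $\sigma\in\{0,1\}$, define $G_{t,\sigma}\ge0$ by
$$x^\top G_{t,\sigma}x=\min_v\|Ax+B_\sigma v\|^2_{P_{t+1}}.$$
Yuan's lemma provides nonnegative weights with $\pi_{t,0}+\pi_{t,1}=1$ and
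$$\pi_{t,0}G_{t,0}+\pi_{t,1}G_{t,1}\le P_t. \tag{12}$$

We first show that some slot has very unequal weights. Fix $\sigma$, and let $\|y\|^2_{W_t}$ be the minimum of $\|x\|^2_{P_t}$ over the states whose copy $\sigma$ equals $y$. Evaluating (12) at the minimizer gives
$$\|y\|^2_{W_t}\ge\pi_{t,\sigma}\min_v\|Fy+gv\|^2_{W_{t+1}}+(1-\pi_{t,\sigma})\|Fy\|^2_{W_{t+1}}.$$
This is (8) with $\pi_t=\pi_{t,\sigma}$. Taking determinants, we get
$$\det W_t\ge e^{\bar h/2}(1-\pi_{t,\sigma})\det W_{t+1}.$$
Multiplying over all $t$ and both values of $\sigma$ yields $\prod_t\pi_{t,0}\pi_{t,1}\le e^{-p\bar h}$. Hence, for some $t$,
$$\pi_{t,0}\pi_{t,1}\le e^{-\bar h}. \tag{13}$$

Next, choose a ring in copy $\sigma$ whose length $L$ is divisible by $p$. Let $x$ minimize $\|x\|^2_{P_t}$ subject to the head of this ring being $1$, and let $w>0$ be the minimum. Starting from $x$ in slot $t$, apply actuator $1-\sigma$ with the input that defines $G_{t,1-\sigma}$. Then apply minimizers of (2) for $L-1$ steps.

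We return to slot $t$, and by (10) the head equals $a$. Thus $x^\top G_{t,1-\sigma}x\ge a^2w$, and (12) gives $\pi_{t,1-\sigma}\le e^{-r}<e^{-r'}$. As this holds for both values of $\sigma$,
$$\pi_{t,0}\pi_{t,1}>e^{-r'}(1-e^{-r'})\ge r'e^{-3r'/2}=2e^{-\bar h}\exp(-3e^{-\bar h})>e^{-\bar h}.$$
Here we used $2\sinh(r'/2)\ge r'$ and $3e^{-1.6}<\log2$. This contradicts (13). ∎

Theorems 2 and 3 together prove (1).

**Remark 3.** These plants are not generic, cf. [4]. They nevertheless affect nearby plants. Fix $Q$ and the $R_\sigma$, and let a sequence of plants converge to one of them. Then any terminal costs of period at most $q$ along this sequence satisfy $\max_t\|P_t\|\to\infty$. Otherwise, since (2) implies $P_t\ge Q$, a subsequence would converge to a solution of (2) for the limit plant.

## 5 Examples

### 5.1 Two batch reactors

The actuator scheduling example in [1] consists of two batch reactors with $M=4$, and uses four terminal costs. Each reactor is controllable and has real continuous-time eigenvalues, of which the unstable ones are approximately $1.99$ and $0.06$. At the sampling period of $0.1\,$s used there,
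$$\mu(A)\approx e^{0.41}\approx1.51<\tfrac{16}{9}=\mu_4.$$
By Theorem 1, a single quadratic terminal cost ensures convergence for every horizon $N\ge1$. This remains true for sampling periods up to about $0.14\,$s.

### 5.2 Comparison with fixed base schedules

Let actuator $0$ drive a controllable single-input system with characteristic polynomial $\operatorname{lcm}\{\lambda^p-1:p\le q\}$. Let the other actuators drive a separate scalar integrator. Then $n\le1+q(q+1)/2$ and $\mu(A)=1$.

For each $p\le q$, the first subsystem has the ring of length $p$ and gain one as a quotient. By (10), a schedule of period $p$ can steer all states of this ring to zero only if it assigns every slot to actuator $0$. The integrator is then never actuated.

Any stabilizing base schedule therefore has period greater than $q$, which is of order at least $\sqrt n$. In particular, for $q\ge M$ the LMIs of [1, Theorem 3] are infeasible for every base schedule. Yet Theorem 1 provides a time-invariant quadratic terminal cost.

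## 6 Summary and outlook

We studied the period of quadratic terminal costs for actuator scheduling, allowing the terminal controller to choose the actuator from the state. Below the Mahler measure $(M/(M-1))^{M/2}$, one cost always suffices. For every fixed bound at or above this value, the worst-case period grows logarithmically with the state dimension, and its coefficient is determined within a factor of eight.

The exact coefficient remains open. Our lower bound concerns quadratic costs used in cyclic order. We do not know whether it extends to a minimum of quadratic forms, where the next form may also be chosen from the state. Another open question is whether the token bucket network of [1] has a corresponding threshold.
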